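\documentclass{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage[textwidth=165mm, textheight=230mm, centering]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\e}{\mathrm e}
\newcommand{\im}{\mathrm i}
\newcommand{\dif}{\,\mathrm d}

\begin{document}

\title{\LARGE\bf A short proof of the minimal eigenvalue estimate for a class of Toeplitz matrices from distributed-order fractional problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T_n(f)$ be the Toeplitz matrix of size $n$ with symbol $f$, and let $h=\frac1n$. In connection with distributed-order fractional differential equations, Bogoya, Grudsky, Mazza, and Serra-Capizzano studied the matrices
\[
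M_n=h\sum_{j=0}^{n-1}h^{jh}\,T_n(|\theta|^{2-jh}).
\]
Their main theorem bounds $\lambda_{\min}(M_n)$ from above by $\lambda_{\min}(T_n(\theta^2))$ plus an explicit remainder, the total being of order $h^2$. We prove in a few lines that $h^2I\le M_n\le T_n(\theta^2)$ for every $n\ge1$. This gives their theorem with no remainder, together with the known lower bound of order $h^2$. The proof consists in applying $T_n$ to an elementary scalar inequality and using $T_n(\cos n\theta)=0$.
\end{abstract}

\noindent\textbf{AMS SC:} 15B05; 15A18; 26A33

\section{Introduction}

A distributed-order fractional operator is an average of fractional derivatives over a range of orders. Such operators model media in which several memory or diffusion mechanisms act together; see the survey \cite{DiPa2021}. On a uniform grid they lead to large dense Toeplitz systems, which are solved iteratively \cite{ChJi2007,MaSe2021}, and the cost of the iteration depends on the extreme eigenvalues of the coefficient matrix.

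When the order and the space variable are discretized with comparable steps, one is led to the matrices studied by Bogoya, Grudsky, Mazza, and Serra-Capizzano \cite{BGMS},
\begin{equation}\label{eq:T}
\mathcal T_n:=\sum_{j=0}^{n-1}c_jh^{jh}\,T_n(f_j),\qquad h:=\frac1n.
\end{equation}
Throughout, the $f_j$ are measurable on $[-\pi,\pi]$ and we assume that
\begin{equation}\label{eq:hyp}
c_*\le c_j\le c^*,\qquad d_*|\theta|^{2-jh}\le f_j(\theta)\le d^*|\theta|^{2-jh}\quad\text{a.e.},
\end{equation}
with positive constants $c_*,c^*,d_*,d^*$ independent of $j$ and $n$. The model case is
\[
\hat{\mathcal T}_n:=T_n(\hat F_n),\qquad \hat F_n(\theta):=\sum_{j=0}^{n-1}h^{jh}|\theta|^{2-jh},\qquad M_n:=h\hat{\mathcal T}_n.
\]
We write $a_n\sim b_n$ if $a_n/b_n$ stays between two positive constants. The stated aim of \cite{BGMS} is the relation $\lambda_{\min}(\hat{\mathcal T}_n)\sim h$, and the main result there, Theorem~3.3, is\footnote{Theorem and table numbers in \cite{BGMS,BGST} refer to the arXiv versions of December 2021.}
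\begin{equation}\label{eq:BGMS}
\lambda_{\min}(M_n)\le\lambda_{\min}(T_n(\theta^2))+\frac{h^3}{\pi}\sum_{j=0}^{n-1}\frac{jh}{jh+1}\sim h^2.
\end{equation}
It is proved by cutting each term of the symbol at $|\theta|=h$, which produces $n$ remainder matrices. Their Fourier coefficients are estimated, then their norms, and the outcome is tested on an eigenvector of $T_n(\theta^2)$.

Estimate \eqref{eq:BGMS} is one-sided. Asymptotic bounds from both sides were obtained by Bogoya, Grudsky, Serra-Capizzano, and Tablino-Possio \cite{BGST}. They first expand $\hat F_n$ asymptotically. The upper bound then comes from integrals involving the first eigenfunction of the discrete Laplacian. The lower bound comes from a device of B\"ottcher and Grudsky \cite{BoGr1998}: harmonics of order at least $n$ can be added to a symbol without changing its Toeplitz matrix of size $n$.

Here we borrow that device and observe that, if it is applied to each term separately, the single harmonic $\cos n\theta$ settles both sides at once. The whole argument is the inequality
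\begin{equation}\label{eq:key}
1-\cos t\le|t|^{2-\alpha}\le t^2+\frac{\alpha}{2}\cos t,\qquad t\in\mathbb R,\quad\alpha\in[0,1],
\end{equation}
taken at $t=n\theta$. No cutting, remainder matrix, norm estimate, or asymptotic expansion is needed, and the result is a matrix inequality valid for every $n$.

Two other lines of work are related. Comparisons between Toeplitz matrices with power-like symbols, up to constant factors, are used in time series analysis; see Dahlhaus \cite[Lemma~5.3]{Da1989} and the corrected and extended proof by Takabatake \cite{Ta2026}. For \eqref{eq:BGMS} it matters that the factor in front of $T_n(\theta^2)$ is one. Also, the right half of \eqref{eq:key} rests on the concavity of fractional powers, which Wszo{\l}a \cite{Ws2026} uses in operator form to bound Toeplitz matrices with a fixed fractional symbol.

Section~\ref{sec:prelim} collects the standard facts we need, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:num}, which the proof does not use, relates the result to the computations in \cite{BGMS,BGST}. Conclusions are drawn in Section~\ref{sec:end}.

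\section{Some preliminaries}
\label{sec:prelim}

For a real-valued $f\in L^1([-\pi,\pi])$, the Hermitian matrix $T_n(f)$ is defined by
\[
(T_n(f))_{r,s}:=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\e^{-\im(r-s)\theta}\dif\theta,\qquad r,s=1,\ldots,n.
\]
For Hermitian matrices, $A\le B$ means that $B-A$ is nonnegative definite. By the Rayleigh quotient, this implies the same inequality between the minimal eigenvalues, and between the maximal ones. We use three facts.

\begin{description}
\item[Monotonicity.] The map $T_n$ is linear, and $f\le g$ a.e.\ implies $T_n(f)\le T_n(g)$, because
\[
x^*T_n(f)x=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\Big|\sum_{s=1}^nx_s\e^{\im s\theta}\Big|^2\dif\theta,\qquad x\in\mathbb C^n.
\]

\item[Two special symbols.] We have $T_n(1)=I$ and $T_n(\cos n\theta)=0$, the latter because $|r-s|<n$.

\item[The discrete Laplacian.] Let $w(\theta):=2-2\cos\theta$. The tridiagonal matrix $T_n(w)$ has the eigenvector $(\sin\frac{s\pi}{n+1})_{s=1}^n$, with eigenvalue $w(\frac{\pi}{n+1})\le\pi^2h^2$. Since $\theta^2\le\frac{\pi^2}{4}w(\theta)$ on $[-\pi,\pi]$, we get the classical bound (cf.\ \cite{Se1998})
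\begin{equation}\label{eq:lap}
\lambda_{\min}(T_n(\theta^2))\le\frac{\pi^4}{4}h^2.
\end{equation}
\end{description}

\section{Analysis of the minimal eigenvalue}
\label{sec:main}

As in \cite{BGMS}, monotonicity and \eqref{eq:hyp} reduce the general matrices to the model ones:
\begin{equation}\label{eq:red}
c_*d_*\hat{\mathcal T}_n\le\mathcal T_n\le c^*d^*\hat{\mathcal T}_n.
\end{equation}
The model case requires one lemma.

\begin{lemma}\label{lm:main}
For every $n\ge1$ and every $\alpha\in[0,1]$,
\[
h^2I\le h^{\alpha}\,T_n(|\theta|^{2-\alpha})\le T_n(\theta^2).
\]
\end{lemma}

\begin{proof}
For real $t$ we have
\[
1-\cos t\le\min\{|t|,t^2\}\le|t|^{2-\alpha}\le t^2+\frac\alpha2(1-t^2)\le t^2+\frac\alpha2\cos t.
\]
The third step is the arithmetic--geometric mean inequality for $t^2$ and $1$, with weights $1-\frac\alpha2$ and $\frac\alpha2$, and the fourth repeats $1-\cos t\le t^2$. This is \eqref{eq:key}. Put $t=n\theta$ and multiply by $h^2$:
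\[
h^2-h^2\cos n\theta\le h^\alpha|\theta|^{2-\alpha}\le\theta^2+\frac\alpha2h^2\cos n\theta.
\]
Now apply $T_n$, which preserves inequalities and sends $\cos n\theta$ to zero.
\end{proof}

\begin{theorem}\label{th:main}
For every $n\ge1$ we have $h^2I\le M_n\le T_n(\theta^2)$, and hence
\begin{equation}\label{eq:chain}
h^2\le\lambda_{\min}(M_n)\le\lambda_{\min}(T_n(\theta^2))\le\frac{\pi^4}{4}h^2.
\end{equation}
In particular, \eqref{eq:BGMS} holds, $\lambda_{\min}(\hat{\mathcal T}_n)\sim h$, and $\lambda_{\min}(\mathcal T_n)\sim h$ under the assumptions \eqref{eq:hyp}.
\end{theorem}

\begin{proof}
Average Lemma~\ref{lm:main} over $\alpha=jh$, $j=0,\ldots,n-1$, to get the matrix inequalities. With \eqref{eq:lap} they give \eqref{eq:chain}. The remainder in \eqref{eq:BGMS} lies in $[0,h^2/\pi]$, so both parts of \eqref{eq:BGMS} follow from \eqref{eq:chain}. The last two claims follow from $\hat{\mathcal T}_n=nM_n$ and \eqref{eq:red}.
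\end{proof}

The same averaging works for any exponents in $[0,1]$ and any nonnegative weights with sum one. It therefore also covers the more general means in \cite[Lemma~3.2]{BGMS}, again with no remainder.

\section{Comparison with numerical experiments}
\label{sec:num}

In \cite[Table~1]{BGMS}, the computed values of $n\lambda_{\min}(\hat{\mathcal T}_n)$ increase from $5.0392$ for $n=64$ to $5.0673$ for $n=2048$, while a heuristic calculation there suggests $\frac{\pi(\pi-1)}{\log\pi}\approx5.8774$. The asymptotic lower and upper bounds reported in \cite{BGST} are $k_2\approx2.2945$ and $12.9301$, where
\[
k_2:=\frac1\pi\int_0^\pi\frac{\sigma^2-\sigma}{\log\sigma}\dif\sigma=\int_1^2\frac{\pi^\beta}{\beta+1}\dif\beta.
\]
The constants in \eqref{eq:chain} were chosen for brevity. Working term by term also gives the bound $k_2$ for every $n$, and shows that the heuristic value is an asymptotic upper bound.

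\begin{proposition}\label{pr:const}
We have $n\lambda_{\min}(\hat{\mathcal T}_n)\ge k_2$ for every $n\ge1$, and
\[
n\lambda_{\min}(\hat{\mathcal T}_n)\le\frac{\pi(\pi-1)}{\log\pi}+O(h)\qquad\text{as }n\to\infty.
\]
\end{proposition}

\begin{proof}
The matrix $n\hat{\mathcal T}_n$ is the average of $T_n(|n\theta|^\beta)$ over $\beta=1+h,1+2h,\ldots,2$.

For the lower bound we use the periodization of \cite{BGST} on each term. Let $\delta(t)\le|t|$ be the distance from $t$ to $2\pi\mathbb Z$. The function $\delta(n\theta)^\beta$ has period $2\pi/n$ and mean $\frac{\pi^\beta}{\beta+1}$, so its Fourier coefficients of index $0<|k|<n$ vanish and
\[
T_n(|n\theta|^\beta)\ge T_n(\delta(n\theta)^\beta)=\frac{\pi^\beta}{\beta+1}I.
\]
The last coefficient increases with $\beta\in[1,2]$, so its average over our grid is at least $k_2$.

For the upper bound, let $v$ be the sine vector of Section~\ref{sec:prelim}, normalized so that $v^*v=1$. Then $v_1^2=v_n^2=\frac{2}{n+1}\sin^2\frac{\pi}{n+1}=O(h^3)$. We have $\theta^2\le w+Cw^2$ on $[-\pi,\pi]$ for some constant $C$, because $(\theta^2-w)/w^2$ extends continuously to $\theta=0$. Also $T_n(w^2)=T_n(w)^2+e_1e_1^*+e_ne_n^*$, where $e_s$ is the $s$-th coordinate vector. Therefore $v^*T_n(\theta^2)v\le\pi^2h^2+O(h^3)$. By the arithmetic--geometric mean inequality,
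\[
|n\theta|^\beta\le\pi^\beta\Big\{1+\frac\beta2\Big(\frac{n^2\theta^2}{\pi^2}-1\Big)\Big\},
\]
so $v^*T_n(|n\theta|^\beta)v\le\pi^\beta+O(h)$ uniformly in $\beta\in[1,2]$. Averaging gives the bound $\int_1^2\pi^\beta\dif\beta+O(h)$, as claimed.
\end{proof}

Next we consider the spectral condition number $\mu_2=\lambda_{\max}/\lambda_{\min}$ and the preconditioner $T_n(\theta^2)$. Set
\[
S_n:=\frac{\hat F_n(\pi)}{\pi^2}=\sum_{j=0}^{n-1}(\pi n)^{-jh}=\frac{1-(\pi n)^{-1}}{1-(\pi n)^{-h}}\sim\frac{n}{\log(\pi n)}.
\]

\begin{proposition}\label{pr:cond}
Under the assumptions \eqref{eq:hyp},
\[
\lambda_{\max}(\mathcal T_n)\sim\frac{n}{\log(\pi n)},\qquad\mu_2(\mathcal T_n)\sim\frac{n^2}{\log(\pi n)}.
\]
In the model case, all eigenvalues of $T_n(\theta^2)^{-1}\hat{\mathcal T}_n$ lie in $[S_n,n]$, for every $n\ge1$.
\end{proposition}

\begin{proof}
We have $\hat F_n\le\pi^2S_n$ on $[-\pi,\pi]$, and each diagonal entry of $\hat{\mathcal T}_n$ equals $\sum_{j}h^{jh}\pi^{2-jh}/(3-jh)\ge\pi^2S_n/3$. Hence $\lambda_{\max}(\hat{\mathcal T}_n)\sim S_n$, and the first two claims follow from \eqref{eq:red} and Theorem~\ref{th:main}. Finally, $\hat F_n(\theta)\ge S_n\theta^2$ on $[-\pi,\pi]$, so Theorem~\ref{th:main} gives $S_nT_n(\theta^2)\le\hat{\mathcal T}_n\le nT_n(\theta^2)$. Multiplying on both sides by $T_n(\theta^2)^{-1/2}$ proves the last claim.
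\end{proof}

The first two relations agree with \cite[Table~1]{BGMS}. The last claim shows that the ratio of the extreme preconditioned eigenvalues is $O(\log(\pi n))$, in line with the data for the tridiagonal preconditioner in \cite[Table~4]{BGST}. It also shows that the maximal values listed in \cite[Table~2]{BGMS}, such as $1793.0355$ for $n=64$, cannot be eigenvalues of $T_n(\theta^2)^{-1}\hat{\mathcal T}_n$.

\section{Conclusions}
\label{sec:end}

For every $n\ge1$ and $\alpha\in[0,1]$, the matrix $h^\alpha T_n(|\theta|^{2-\alpha})$ lies between $h^2I$ and $T_n(\theta^2)$. These bounds do not depend on $\alpha$, so they pass to the average $M_n$, and the dependence of the symbol on $n$ causes no difficulty. This gives the main theorem of \cite{BGMS} and the matching lower bound in one step. We have not determined the limiting behavior of $n\lambda_{\min}(\hat{\mathcal T}_n)$ beyond the bounds of Proposition~\ref{pr:const}, and we have not considered the multidimensional problem.

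\end{document}
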